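\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\sign}{sign}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\hA}{\hat{\mathcal{A}}_h}

\begin{document}

\title{A short proof of the guarantees for robust transfer regression with corrupted labels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
In this paper, we give a short proof of the main theorem of \citet{pan} on the robust transfer Lasso, in corrected form. The theorem covers source selection, a three-term error bound, and sign recovery at two thresholds. One deterministic lemma for a weighted Lasso handles every optimization problem in the procedure. We use no primal--dual witness, no incoherence or restricted eigenvalue assumption, and no outside result on the Lasso. A correction is unavoidable: one printed hypothesis is met by no matrix, and the statement is false when that hypothesis is given its usual meaning. We keep the estimator and the rate, supply the missing side conditions, and give counterexamples showing why they are needed.
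\end{abstract}

\section{Introduction}

A faulty sensor or a recording error can replace a regression label by an arbitrary number, and the analyst is rarely told which labels are affected. In high dimensions, a standard remedy is the extended Lasso, which fits a sparse corruption vector together with the coefficients. \citet{laska} studied this idea in compressed sensing, \citet{nguyen} proved error bounds in the presence of noise, and \citet{dalalyan} sharpened the rate for the coefficients.

Related datasets are a second resource. The transfer methods of \citet{bastani}, \citet{li} and \citet{tian} compute a pilot estimator from source data and correct it on the target. \citet{pan} combines the two approaches. The resulting robust transfer Lasso screens the sources, aggregates the selected ones by the distributed Lasso of \citet{wang}, and corrects the aggregate by an extended Lasso. Theorem~1 of that paper is its main guarantee. The argument given there, the only one we know, goes through six lemmas, two primal--dual witness constructions, and the convergence theory of \citet{wang}.

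This paper offers the following.
\begin{itemize}
\item We derive all conclusions from one deterministic lemma, whose proof takes a few lines. The two branches of the domain-shift term come from two choices of comparison point. Source selection and sign recovery at a fixed threshold need only Euclidean bounds.
\item We treat the vanishing threshold, with its original constants, by deleting one column of the design and applying the same lemma again.
\item We prove the bounds simultaneously for all subsets of the informative sources. This justifies their use for the selected set, which depends on the data.
\item We show that the printed statement needs correction. What we prove is therefore not that statement word for word. The differences are stated in Section~2.
\end{itemize}

The individual devices are known. The basic inequality and the bound on the size of the active set follow \citet{bickel}. The design bound combines the restricted isometry of an augmented matrix \citep{laska} with the block decomposition of \citet{candes}; related inequalities appear in \citet{loh} and \citet{dalalyan}. The recursion for the distributed iterates is that of \citet{wang}. Deleting a column and exploiting the sparsity of both solutions is an idea used by \citet{javanmard}. Our part is the reduction of the whole theorem to these steps, and the counterexamples.

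Section~2.2 treats known informative sources, and Section~2.3 adds the selection step. Section~3 lists the counterexamples and Section~4 discusses the scope of the result. The proofs are in the Appendix.

\section{Methodology and main results}

\subsection{Notations}

For a vector $u$, $\mathrm S(u)$ is its support and $\|u\|_0=|\mathrm S(u)|$. The map $HT_\gamma$ sets to zero the entries of absolute value less than $\gamma$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute entry. Given positive weights $w_i$, write
\[
\|u\|_w=\sum_i w_i|u_i|,\qquad W(u)=\Big(\sum_{i\in \mathrm S(u)}w_i^2\Big)^{1/2},
\]
so that $\|u\|_w\le W(u)\|u\|_2$. Throughout,
\[
\rho=\sqrt{\log p/n},\qquad \nu=\sqrt{\log n/n}.
\]
Limits are taken as $n\to\infty$, and ``w.h.p.'' means with probability tending to one. The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on the constants in (C1), (C2), (C5) below and on the tuning constants.

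\subsection{Oracle robust transfer Lasso}

The target and each of the $L$ sources have $n$ observations of $p$ covariates:
\[
Y=X\beta^*+\sqrt n\,e^*+\epsilon,\quad \|e^*\|_0\le k,\qquad
Y^{(j)}=X^{(j)}\beta^{(j)}+\epsilon^{(j)},\quad 1\le j\le L.
\]
The factor $\sqrt n$ is the normalization used in the estimator and the proofs of \citet{pan}. The superscript $(0)$ refers to the target. Put
\[
\Delta^{(j)}=\beta^*-\beta^{(j)},\qquad
\hat\Sigma^{(j)}=\frac{X^{(j)\top}X^{(j)}}n,\qquad
\cL^{(j)}(\beta)=\frac{\|Y^{(j)}-X^{(j)}\beta\|_2^2}{2n}.
\]
The informative sources form the set $\cA_h=\{1\le j\le L:\|\Delta^{(j)}\|_1\le h\}$. For a nonempty set $\cA$ of sources, let $\bar\beta^\cA,\Delta^\cA,\hat\Sigma^\cA,\cL^\cA$ be the averages of $\beta^{(j)},\Delta^{(j)},\hat\Sigma^{(j)},\cL^{(j)}$ over $j\in\cA$. Write $\bar s^\cA=\|\bar\beta^\cA\|_0$ and $s^\cA_\Delta=\|\Delta^\cA\|_0$.

Given $\cA$, with $m=|\cA|$, and an index $v\in\cA$, the estimator has three stages.

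\emph{Aggregation.} Let $\hat\beta^{(j)}$ minimize $\cL^{(j)}(\beta)+c_0\rho\|\beta\|_1$. Starting from $b^0=\hat\beta^{(v)}$, iterate
\begin{equation}\label{edsl}
\begin{split}
b^{t+1}&\in\argmin_\beta\Big\{\cL^{(v)}(\beta)+\big\langle\nabla\cL^\cA(b^t)-\nabla\cL^{(v)}(b^t),\beta\big\rangle+\lambda_{t+1}\|\beta\|_1\Big\},\\
\lambda_t&=c_1\rho/\sqrt m+\rho\,(c_2s\rho)^t .
\end{split}
\end{equation}
Here $c_0$, and then $c_1,c_2$, are sufficiently large constants, and $s$ is a sparsity bound specified below. Ties are broken by a fixed measurable rule that uses only the source data. The pilot is $b=b^t$ for any $t\ge1$, depending only on $n$ and $m$, such that $(c_2s\rho)^t\le m^{-1/2}$.

\emph{Correction.} Set $\hat\beta^\cA=b+\hat\Delta$, where $(\hat\Delta,\hat e^\cA)$ minimizes
\begin{equation}\label{target}
\frac1{2n}\|Y-X(b+\Delta)-\sqrt n\,e\|_2^2+\lambda_\Delta\|\Delta\|_1+\lambda_e\|e\|_1 .
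\end{equation}
As in the original theorem, $\lambda_\Delta=2\|X^\top\epsilon\|_\infty/n$ and $\lambda_e=2\|\epsilon\|_\infty/\sqrt n$.

\emph{Thresholding.} Threshold $\hat\beta^\cA$ at a constant, or at
\[
t_n=(1+o(1))\big(9\hat\sigma\rho+(12\hat\sigma+3)\lambda_t+(4\hat\sigma+1)\lambda_\Delta\big),
\]
where $\hat\sigma$ is consistent for the noise level.

We use the following parts of the original conditions.
\begin{itemize}
\item[(C1)] \textbf{Covariates.} The rows of $X^{(0)},\dots,X^{(L)}$ are i.i.d.\ centered vectors of bounded sub-Gaussian norm. The eigenvalues of their covariance $\Sigma$ lie between two positive constants.
\item[(C2)] \textbf{Noise.} The noise variables are i.i.d.\ $N(0,\sigma^2)$ and independent of the covariates, with $\sigma>0$ fixed.
\item[(C3)] \textbf{Sample size.} $|\cA_h|h\rho+k\log(np)/n\to0$.
\item[(C4)] \textbf{Signal.} Every nonzero entry of $\beta^*$ and of the $\beta^{(j)}$ has absolute value at least a constant $\gamma_1>0$.
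\end{itemize}
We drop absolute continuity, column normalization, mutual incoherence and the extended restricted eigenvalue condition. We add one condition, in which $s_0\ge1$ bounds $\|\beta^*\|_0$ and every $\|\beta^{(j)}\|_0$.
\begin{itemize}
\item[(C5)] \textbf{Growth.} $p\to\infty$, $s_0\rho\to0$, and
\[
\log L+|\cA_h|=O(\log p),\qquad |\cA_h|\max_{j\in\cA_h}\|\Delta^{(j)}\|_2^2=O(1).
\]
\end{itemize}
The displayed part of (C5) is automatic when $L$ and $h$ are bounded. A sparsity requirement of this order is implicit in \eqref{edsl}, whose penalties decrease only if $c_2s\rho<1$. The original proof also uses $\bar s^{\cA_h}\rho\to0$.

By (C4), a source in $\cA_h$ has at most $h/\gamma_1$ nonzero coefficients outside $\mathrm S(\beta^*)$. We take any $s\ge s_0+|\cA_h|h/\gamma_1$ with $s\rho\to0$, which is possible by (C3) and (C5). Then $\bar s^\cA,s^\cA_\Delta\le s$ for all nonempty $\cA\subset\cA_h$.

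The corruption may depend on all the data, except in the statement about $t_n$, which uses the following notion.

\begin{definition}
Under a standard Gaussian design, the corruption is \emph{oblivious} if the columns of $X$ outside $\mathrm S(\beta^*)$ are independent of the collection formed by the other columns, $\epsilon$, $e^*$ and the source data.
\end{definition}

Every nonrandom $e^*$ is oblivious. So is a corruption chosen after seeing the clean labels, the noise, the relevant covariates and the sources.

The next lemma contains the optimization argument common to all stages.

\begin{lemma}\label{lem:main}
Let a matrix $M$, weights $w_i>0$, and numbers $K\ge1$, $\tau>0$ satisfy, for all $u$,
\begin{equation}\label{R}
\|u\|_2\le K(\|Mu\|_2+\tau\|u\|_w),\qquad \|Mu\|_2\le K(\|u\|_2+\tau\|u\|_w).
\end{equation}
Given vectors $\theta^\circ,a,g$, put $R=\|a\|_2+W(\theta^\circ)$. Suppose that $|g_i|\le\frac23w_i$ for all $i$ and that $\tau R\le1/(30K^2)$. Then
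\[
F(\theta)=\tfrac12\|M(\theta-\theta^\circ)-a\|_2^2-\langle g,\theta\rangle+\|\theta\|_w
\]
attains its minimum, and every minimizer $\hat\theta=\theta^\circ+u$ satisfies
\[
\|u\|_2\le5K^2R,\quad \|u\|_w\le12K^2R^2,\quad \|Mu-a\|_2\le5KR,\quad W(\hat\theta)\le30K^2R .
\]
\end{lemma}

It gives the oracle result for all sets of informative sources at once. Define
\[
\cR(\cA)=\sqrt{\frac{\bar s^\cA\log p}{|\cA|n}}+h\wedge\sqrt{\frac{s^\cA_\Delta\log p}{n}}+\sqrt{\frac{k\log n}{n}} .
\]

\begin{proposition}\label{prop}
Assume (C1)--(C5) and fix $\gamma\in(0,\gamma_1)$. W.h.p., for all nonempty $\cA\subset\cA_h$ and all $v\in\cA$, the estimator exists and
\begin{itemize}
\item[(i)] $\|\hat\beta^\cA-\beta^*\|_2+\|\hat e^\cA-e^*\|_2\le C\,\cR(\cA)$;
\item[(ii)] $\sign(HT_\gamma(\hat\beta^\cA))=\sign(\beta^*)$;
\item[(iii)] $\sign(HT_{t_n}(\hat\beta^\cA))=\sign(\beta^*)$, if the design is standard Gaussian and the corruption is oblivious.
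\end{itemize}
\end{proposition}

The original statement thresholds at $\gamma_1$ itself. Part (ii) gives that statement whenever (C4) holds with any fixed amount of slack. Without slack it fails (Example~\ref{ex:gamma}).

\subsection{Robust transfer Lasso}

When $\cA_h$ is unknown, each source is first pooled with the target. Let $(\check\beta^{(j)},\check e^{(j)})$ minimize
\begin{equation}\label{pool}
\frac1{4n}\left\|\binom{Y^{(j)}}{Y}-\binom{X^{(j)}}{X}\beta-\sqrt{2n}\,e\right\|_2^2+\lambda^{(j)}_\beta\|\beta\|_1+\lambda^{(j)}_e\|e\|_1 .
\end{equation}
Put $\hat\Delta^{(j)}=2(\check\beta^{(j)}-\hat\beta^{(j)})$ and $\hat h_j=\|\hat\Delta^{(j)}\|_1$. Given a cap $A$, the selected set $\hA$ consists of those $j$ for which $\hat h_j\le h$ and $\hat h_j$ is one of the $A$ smallest values. The robust transfer Lasso is $\hat\beta^{\hA}$, with any $v\in\hA$. If $\hA$ is empty, we set $b=0$ and $\lambda_t=0$.

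The original theorem does not specify the penalties in \eqref{pool}. Lemma~2 of \citet{pan} gives only lower bounds, one of which grows with $\|\Delta^{(j)}\|_1$. We take
\[
\lambda^{(j)}_\beta=c_0\omega_j\rho,\qquad \lambda^{(j)}_e=c_0\omega_j\sqrt{\log(np)/n},
\]
with any deterministic $\omega_j\ge1+\|\Delta^{(j)}\|_2$. When $\omega_j\ge1+\|\Delta^{(j)}\|_1$, those lower bounds hold w.h.p. Let
\[
\delta_n=\sqrt{(s_0\log p+k\log(np))/n},
\]
which tends to zero by (C3) and (C5).

\begin{lemma}\label{lem:select}
Under (C1)--(C5), w.h.p.\ $\|\hat\Delta^{(j)}-\Delta^{(j)}\|_2\le C\omega_j\delta_n$ for all $1\le j\le L$.
\end{lemma}

For exact screening, the uninformative sources must not lie arbitrarily close to the cutoff. Conditions with this purpose are usual in source detection; see \citet[Assumption~5]{tian} and \citet{chakraborty}.
\begin{itemize}
\item[(C6)] \textbf{Separation.} $\displaystyle\min_{j\notin\cA_h}\ \min_{\|x\|_1\le h}\frac{\|\Delta^{(j)}-x\|_2}{\omega_j\delta_n}\to\infty$, where an empty minimum is $\infty$.
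\end{itemize}
This is automatic if $L$, $h$, the $\omega_j$ and the nonzero entries of the shifts do not vary with $n$.

\begin{theorem}[Theorem 1 of \citealp{pan}, corrected]\label{thm}
Assume (C1)--(C6). Then $P(\hA\subset\cA_h)\to1$. W.h.p., whenever $\hA$ is nonempty,
\[
\|\hat\beta^{\hA}-\beta^*\|_2+\|\hat e^{\hA}-e^*\|_2\le
C\left(\sqrt{\frac{\bar s^{\hA}\log p}{|\hA|n}}+h\wedge\sqrt{\frac{s^{\hA}_\Delta\log p}{n}}+\sqrt{\frac{k\log n}{n}}\right).
\]
For every fixed $\gamma\in(0,\gamma_1)$,
\[
P\big(\sign(HT_\gamma(\hat\beta^{\hA}))=\sign(\beta^*)\big)\to1 .
\]
For a standard Gaussian design and oblivious corruption, the same holds with $t_n$ in place of $\gamma$.

If $L$ and $h>0$ are fixed and $\omega_j=1+\|\Delta^{(j)}\|_2$, all conclusions other than $\hA\subset\cA_h$ hold without (C6), with constants that may also depend on $L$ and $h$.
\end{theorem}

\section{Counterexamples to the uncorrected statement}

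This section explains the corrections. It is not used in the proof of Theorem~\ref{thm}.

Definition~1 of \citet{pan}, with its slack sequence set to zero, requires
\[
\|Xz/\sqrt n+f\|_2\ge\kappa_l(\|z\|_2+\|f\|_2)
\]
whenever $\|z_{T_0^c}\|_1+\lambda\|f_{E^c}\|_1\le3\|z_{T_0}\|_1+3\lambda\|f_E\|_1$. Here $E=\mathrm S(e^*)$, while $T_0$ and $\lambda>0$ are arbitrary. No matrix satisfies this with $\kappa_l>0$: take $z\ne0$, $T_0=\mathrm S(z)$, $f=-Xz/\sqrt n$ and $\lambda$ small. We therefore read the condition in its usual sense, with $T_0$ the support of the vector being estimated and $\lambda$ the ratio of the penalties.

The other conditions do not bound the sparsity. Let two sources equal the target, and let $h=1$, $k=0$, $p=n^2$ and $\beta^*\in\{\pm1\}^p$. Then (C3) and (C4) hold, but the inequality $\bar s^{\cA_h}\le|\cA_h|h/\gamma_1$ used in the original proof fails. If $\beta^*$ is uniformly distributed, the data carry at most $\frac{3n}2\log(1+p)=o(p)$ nats about it. By Fano's inequality no method recovers its signs.

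In the remaining examples the design is standard Gaussian, $p=4n$ and $\sigma=\gamma_1=1$. All coefficient vectors are supported on the first coordinate, and we identify them with their first entries. Unless stated otherwise, $k=0$, $h=1$, $A=L$ and $\omega_j=1+\|\Delta^{(j)}\|_1$. The original conditions, read as above, hold w.h.p., and each stated failure occurs w.h.p.

\begin{example}[The threshold must be below $\gamma_1$]\label{ex:gamma}
If $L=2$ and $\beta^*=\beta^{(1)}=\beta^{(2)}=1$, then $HT_{\gamma_1}(\hat\beta^{\hA})=0$.
\end{example}

\begin{example}[Separation is needed]\label{ex:sep}
If $L=3$, $\beta^*=\beta^{(2)}=\beta^{(3)}=3$ and $\beta^{(1)}=2-1/n$, then $1\in\hA\setminus\cA_h$.
\end{example}

\begin{example}[The threshold $t_n$ fails against an unrestricted adversary]\label{ex:adv}
Let $L=2$, $\beta^*=\beta^{(1)}=\beta^{(2)}=2$ and $k=\lceil n^{2/3}\rceil$. There is a corruption, depending on $X$, for which the second entry of $HT_{t_n}(\hat\beta^{\hA})$ is nonzero.
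\end{example}

\begin{example}[The informative shifts must be restricted]\label{ex:shift}
Let $L=2$, $\beta^*=\beta^{(1)}=2$, $\beta^{(2)}=2+\log p$ and $h=2\log p$. Both sources are selected, and the first problem in \eqref{edsl} is unbounded below.
\end{example}

\begin{example}[The number of informative sources must be restricted]\label{ex:many}
Let $A=\lceil\log^2p\rceil$, $L=2A$, and $\beta^{(j)}=\beta^*=2$, $\omega_j=2$ for all $j$. Selection biases the pilot, and $\|\hat\beta^{\hA}-\beta^*\|_2\ge\frac12n^{-1/2}$, whereas $\cR(\hA)\le(n\log p)^{-1/2}$.
\end{example}

\section{Discussion}

The proof is short because it never identifies the support of an unthresholded estimator. That is the task which calls for primal--dual witnesses and mutual incoherence, and none of the conclusions requires it.

The counterexamples show that the added conditions cannot simply be deleted, leaving aside the routine requirements $p\to\infty$ and $\log L=O(\log p)$. We do not claim that the rates in (C5) and (C6) are the weakest possible. Like the original theorem, ours concerns theoretical penalties and a vanishing fraction of corrupted labels. It does not cover tuning by validation.

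\section*{Appendix: Proof of Main Results}

We use the following textbook facts \citep{vershynin,boucheron}.
\begin{itemize}
\item \emph{Bernstein.} For $0<x\le1$, the mean of $N$ independent centered variables of sub-exponential norm at most $B$ exceeds $Bx$ in absolute value with probability at most $2e^{-cNx^2}$. A product of two sub-Gaussian variables is sub-exponential, with norm at most the product of their norms.
\item \emph{Hoeffding.} If the $V_i$ are independent and centered with sub-Gaussian norm at most $B$, and $\|f\|_2\le1$, then $P(|\sum f_iV_i|>Bx)\le2e^{-cx^2}$.
\item \emph{Nets.} There is a set of at most $9^d$ unit vectors in $\mathbb R^d$ over which $\|G\|_{\rm op}\le2\max|u^\top Gu|$ for every symmetric $G$.
\item \emph{Gaussian maxima.} For a centered Gaussian vector $(G_1,\dots,G_d)$, we have $\mathrm{Var}(\max G_i)\le\max\mathrm{Var}(G_i)$. If $E(G_i-G_j)^2\ge\alpha^2$ for all $i\ne j$, then $E\max G_i\ge c\alpha\sqrt{\log d}$ (Sudakov).
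\end{itemize}
The next two lemmas assume (C1), (C2) and (C5). Their constants do not depend on $c_0,c_1,c_2$.

\begin{lemma}\label{lem:design}
Let $\kappa=(1\wedge\lambda_{\min}(\Sigma))/8$. Let $Z$ be one of the $X^{(j)}$ or one of the stacked designs in \eqref{pool}, let $N\in\{n,2n\}$ be its number of rows, and put $M=[Z/\sqrt N,\ I_N]$. W.h.p., for all such $Z$ and all $u=(z,f)\in\mathbb R^p\times\mathbb R^N$,
\begin{equation}\label{design}
\big|\|Mu\|_2^2-z^\top\Sigma z-\|f\|_2^2\big|\le\kappa\|u\|_2^2+C(\rho\|z\|_1+\nu\|f\|_1)^2 .
\end{equation}
\end{lemma}

\begin{proof}
The quantity inside the absolute value is the quadratic form
\[
u^\top Gu=\big(\|Zz\|_2^2/N-z^\top\Sigma z\big)+2f^\top Zz/\sqrt N .
\]
For a fixed unit vector $u$, Bernstein and Hoeffding give $P(|u^\top Gu|>\kappa/4)\le4e^{-cn}$. Put $\alpha=c/12$, $d_1=\lfloor\alpha/\rho^2\rfloor$ and $d_2=\lfloor\alpha/\nu^2\rfloor$. Consider the sets $J$ made of $2d_1\wedge p$ coordinates of $z$ and $2d_2$ coordinates of $f$. There are at most $p^{2d_1}N^{2d_2}\le e^{6\alpha n}$ of them, and each has a net of size at most $9^{2d_1+2d_2}=e^{o(n)}$. Also $L=e^{o(n)}$. Hence w.h.p.\ $\|G_{JJ}\|_{\rm op}\le\kappa/2$ for all $J$ and $Z$.

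Split $z$ and $f$, in decreasing order of absolute value, into blocks $z^i$ and $f^i$ of sizes $d_1$ and $d_2$, and put $u^i=(z^i,f^i)$. Then $\|z^{i+1}\|_2\le\|z^i\|_1/\sqrt{d_1}$, and likewise for $f$. Any two of the $u^i$ are supported in a common $J$, so
\[
|u^\top Gu|\le\frac\kappa2\Big(\sum_i\|u^i\|_2\Big)^2\le\frac\kappa2\Big(\|u\|_2+\frac{\|z\|_1}{\sqrt{d_1}}+\frac{\|f\|_1}{\sqrt{d_2}}\Big)^2 .
\]
This implies \eqref{design}.
\end{proof}

Consequently, \eqref{R} holds with one constant $K$ for all these matrices $M$ and their column submatrices, provided that $\tau w_i\ge\rho$ on the coordinates of $z$ and $\tau w_i\ge\nu$ on those of $f$.

\begin{lemma}\label{lem:score}
W.h.p., $\lambda_\Delta\asymp\rho$, $\lambda_e\asymp\nu$, and for all $0\le j\le L$, $1\le i\le L$ and nonempty $\cA\subset\cA_h$,
\begin{gather}
\|\hat\Sigma^{(j)}-\Sigma\|_\infty+\|X^{(j)\top}\epsilon^{(j)}/n\|_\infty\lesssim\rho,\qquad
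\|(\hat\Sigma^{(j)}-\Sigma)\Delta^{(i)}\|_\infty\lesssim\rho\|\Delta^{(i)}\|_2,\label{s1}\\
\|\nabla\cL^\cA(\bar\beta^\cA)\|_\infty\lesssim\rho/\sqrt{|\cA|},\label{s2}\\
\|\epsilon^{(j)}\|_\infty+\|X^{(j)}\Delta^{(i)}\|_\infty\lesssim(1+\|\Delta^{(i)}\|_2)\sqrt{\log(np)} .\label{s3}
\end{gather}
\end{lemma}

\begin{proof}
Each entry in \eqref{s1} is a centered mean of $n$ independent products of sub-Gaussian variables. Each entry in \eqref{s2} is a mean of $|\cA|n$ such products, of bounded norm by (C5). It is centered because $\sum_{j\in\cA}\Sigma(\bar\beta^\cA-\beta^{(j)})=0$. Since $L$ and $2^{|\cA_h|}$ are $p^{O(1)}$, Bernstein and a union bound give \eqref{s1} and \eqref{s2}. Sub-Gaussian tails give \eqref{s3} and $\lambda_e\lesssim\nu$.

Given $X$, the vector $X^\top\epsilon/\sqrt n$ is Gaussian with covariance $\sigma^2\hat\Sigma^{(0)}$. When $\|\hat\Sigma^{(0)}-\Sigma\|_\infty\lesssim\rho$, its entries have bounded variances, and their differences have variances bounded below. The facts on Gaussian maxima then give $\lambda_\Delta\gtrsim\rho$ w.h.p. Applied to $\epsilon$, they give $\lambda_e\gtrsim\nu$.
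\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:main}}]
A minimizer exists because $F(\theta)\ge\|\theta\|_w/3$. Put $x=\|Mu\|_2$ and $y=\|u\|_w$. Splitting $u$ along $\mathrm S(\theta^\circ)$ gives $\|\hat\theta\|_w-\|\theta^\circ\|_w\ge y-2W(\theta^\circ)\|u\|_2$. Hence $F(\hat\theta)\le F(\theta^\circ)$ and \eqref{R} yield
\[
\frac{x^2}2+\frac y3\le\|a\|_2\,x+2W(\theta^\circ)\|u\|_2\le2KR(x+\tau y)\le2KRx+\frac y6 .
\]
Thus $x\le4KR$ and $y\le12K^2R^2$. Together with \eqref{R}, this gives the first three bounds.

Put $q_i=w_i\sign(\hat\theta_i)$ and $W=W(\hat\theta)$, so that $\|q\|_2=W$ and $\|q\|_w=W^2$. On $\mathrm S(\hat\theta)$, optimality says that $M^\top(a-Mu)=q-g$. Taking the inner product with $q$ gives
\[
\frac{W^2}3\le\|Mq\|_2\,\|a-Mu\|_2\le5K^2R(W+\tau W^2)\le5K^2RW+\frac{W^2}6 ,
\]
which is the last bound.
\end{proof}

From now on we work on the events of Lemmas~\ref{lem:design} and~\ref{lem:score}, with $n$ large. We identify objectives that differ by a constant.

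\begin{proof}[\textbf{Proof of Proposition \ref{prop}}]
Fix $\cA$ and $v$, and omit the superscript $\cA$ from $\bar\beta,\bar s,s_\Delta,\hat\beta,\hat e$.

\emph{Step 1: the pilot.} Apply Lemma~\ref{lem:main} with $M=X^{(j)}/\sqrt n$, $\theta^\circ=\beta^{(j)}$, $a=0$, $g=X^{(j)\top}\epsilon^{(j)}/n$, $w_i=c_0\rho$ and $\tau=1$. For every source, it gives
\begin{equation}\label{single}
\|\hat\beta^{(j)}-\beta^{(j)}\|_2\lesssim\sqrt{s_0}\,\rho,\qquad\|\hat\beta^{(j)}-\beta^{(j)}\|_1\lesssim s_0\rho .
\end{equation}
The objective in \eqref{edsl} is $F$ with $M=X^{(v)}/\sqrt n$, $\theta^\circ=\bar\beta$, $a=0$, $w_i=\lambda_{t+1}$ and
\[
g=g^t=-\nabla\cL^\cA(\bar\beta)+(\hat\Sigma^{(v)}-\hat\Sigma^\cA)(b^t-\bar\beta).
\]
Take $\tau=\rho/\lambda_{t+1}$, so that $\tau R=\rho\sqrt{\bar s}\to0$. If $\|g^t\|_\infty\le\lambda_{t+1}/2$, then $b^{t+1}$ exists and
\begin{equation}\label{iter}
\|b^{t+1}-\bar\beta\|_2\le5K^2\sqrt{\bar s}\,\lambda_{t+1},\qquad\|b^{t+1}-\bar\beta\|_1\le12K^2\bar s\,\lambda_{t+1}.
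\end{equation}
We claim that, for a constant $C'$ independent of $c_1$, $c_2$ and $t$,
\begin{equation}\label{induct}
\|g^t\|_\infty\le C'(\rho/\sqrt m+s\rho\lambda_t)\le\lambda_{t+1}/2 .
\end{equation}
The second inequality holds once $c_1\ge4C'$, $c_2\ge2C'$ and $c_1s\rho\le1$. For the first, at $t=0$, write
\[
b^0-\bar\beta=(\hat\beta^{(v)}-\beta^{(v)})+(\Delta^\cA-\Delta^{(v)}).
\]
Then use \eqref{s1}, \eqref{s2} and \eqref{single}, with $\rho\le\lambda_0$ and $\max_{i\in\cA}\|\Delta^{(i)}\|_2\lesssim m^{-1/2}$. At each later step, use \eqref{s1}, \eqref{s2} and the $\ell_1$ bound \eqref{iter} from the preceding step. So \eqref{iter} holds for all $t$. At the stopping index, $\lambda_t\le(c_1+1)\rho/\sqrt m$.

\emph{Step 2: parts (i) and (ii).} Let $D=0$ if $h\le\rho\sqrt{s_\Delta}$, and $D=\Delta^\cA$ otherwise. Put
\[
d=\beta^*-b-D=(\bar\beta-b)+(\Delta^\cA-D).
\]
Since $\|\Delta^\cA\|_1\le h$ and $\rho\sqrt s\le1$, Step~1 gives in both cases
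\begin{equation}\label{d}
\|d\|_2+\rho\|d\|_1+\rho\sqrt{\|D\|_0}+\nu\sqrt k\lesssim\cR(\cA)\le2\rho\sqrt s+\nu\sqrt k\to0 .
\end{equation}
The objective \eqref{target} is $F$ in the variable $\theta=(\Delta,e)$, with weights $\lambda_\Delta,\lambda_e$ and
\[
M=[X/\sqrt n,\ I_n],\quad\theta^\circ=(D,e^*),\quad a=Xd/\sqrt n,\quad g=(X^\top\epsilon/n,\ \epsilon/\sqrt n).
\]
By the definition of the penalties, $|g_i|\le w_i/2$. By Lemma~\ref{lem:score}, $\tau$ can be taken constant. By \eqref{design} and \eqref{d}, $R\lesssim\cR(\cA)$. Since $\hat\beta-\beta^*=(\hat\Delta-D)-d$, Lemma~\ref{lem:main} proves (i). In particular $\|\hat\beta-\beta^*\|_\infty=o(1)$, which with (C4) proves (ii).

\emph{Step 3: part (iii).} Fix $l$ with $\beta^*_l=0$, and let $x_l$ be column $l$ of $X$. Write $\hat\theta=(\hat\Delta,\hat e)$. Let $\tilde\theta=(\tilde\Delta,\tilde e)$ minimize \eqref{target} subject to $b_l+\Delta_l=0$, and define $r$ by
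\[
\big(Y-X(b+\tilde\Delta)\big)/\sqrt n-\tilde e=\epsilon/\sqrt n+r .
\]
The constrained problem is the problem of Step~2 with column $l$ of $X$ and entry $l$ of $b,D,d$ deleted. Lemma~\ref{lem:main}, applied to both problems, gives
\[
\|r\|_2\lesssim\cR(\cA)=o(1),\qquad W(\hat\theta-\tilde\theta)\lesssim\cR(\cA)+\lambda_\Delta=o(1).
\]
Put $u=\hat\theta-\tilde\theta$, so that $u_l=\hat\beta_l$. As $\|u\|_w\le W(u)\|u\|_2$ and $\Sigma=I$, \eqref{design} gives $\|Mu\|_2^2\ge\frac34\|u\|_2^2$.

At $\hat\theta$, zero is a subgradient of $F$. At $\tilde\theta$, there is a subgradient supported on coordinate $l$, of absolute value at most $\lambda_\Delta+|x_l^\top\epsilon|/n+|x_l^\top r|/\sqrt n$. Subtract the two and take the inner product with $u$. Since the subdifferential of the penalty is monotone,
\begin{equation}\label{loo}
\tfrac34\hat\beta_l^2\le\|Mu\|_2^2\le|\hat\beta_l|\Big(\tfrac32\lambda_\Delta+|x_l^\top r|/\sqrt n\Big).
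\end{equation}

The vector $r$ is unique, by strict convexity of the squared loss. It is determined by the other columns, $\epsilon$, $e^*$, the source data, and the number $x_l^\top\epsilon$, which enters through $\lambda_\Delta$. (Set $r=0$ if the pilot does not exist.) Condition on these quantities only, and split $r=r'+r''$ with $r'$ parallel and $r''$ orthogonal to $\epsilon$. By obliviousness, $x_l^\top r''$ is conditionally $N(0,\|r''\|_2^2)$. Also $|x_l^\top r'|\le|x_l^\top\epsilon|\,\|r\|_2/\|\epsilon\|_2$, and $\|\epsilon\|_2/\sqrt n\to\sigma$ in probability. A union bound over the $p^{O(1)}$ triples $(\cA,v,l)$ shows that w.h.p., for all of them,
\[
|x_l^\top r|/\sqrt n\lesssim\rho\|r\|_2=o(\rho).
\]

Finally, $\|X^\top\epsilon\|_\infty\le\|\epsilon\|_2\sqrt{2\log p}$ w.h.p., so $\lambda_\Delta\le3\sigma\rho$. By \eqref{loo}, every null coordinate satisfies
\[
|\hat\beta_l|\le2\lambda_\Delta+o(\rho)\le7\sigma\rho<t_n .
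\]
The other coordinates survive with the correct signs, by (C4), because $t_n\lesssim\rho$ w.h.p.\ and $\|\hat\beta-\beta^*\|_\infty=o(1)$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:select}}]
Let $Z$ be the stacked design in \eqref{pool}. The stacked response equals $Z\beta^\circ+\sqrt{2n}\,e^\circ+\eta$, where
\[
\beta^\circ=\frac{\beta^*+\beta^{(j)}}2,\qquad e^\circ=\binom{0}{e^*/\sqrt2},\qquad
\eta=\binom{\epsilon^{(j)}-X^{(j)}\Delta^{(j)}/2}{\epsilon+X\Delta^{(j)}/2}.
\]
So \eqref{pool} is $F$ with $M=[Z/\sqrt{2n},\ I_{2n}]$, $\theta^\circ=(\beta^\circ,e^\circ)$, $a=0$ and $g=M^\top\eta/\sqrt{2n}$. We have
\[
\frac{Z^\top\eta}{2n}=\frac{X^{(j)\top}\epsilon^{(j)}+X^\top\epsilon}{2n}+\frac14(\hat\Sigma^{(0)}-\hat\Sigma^{(j)})\Delta^{(j)} .
\]
Thus \eqref{s1} and \eqref{s3} give $|g_i|\le w_i/2$ when $c_0$ is large. Take $\tau=1/\omega_j$ and note that $R\lesssim\omega_j\delta_n$. Lemma~\ref{lem:main} gives $\|\check\beta^{(j)}-\beta^\circ\|_2\lesssim\omega_j\delta_n$. Now use \eqref{single} and $\Delta^{(j)}=2(\beta^\circ-\beta^{(j)})$.
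\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm}}]
If $j\in\hA$, then $\|\hat\Delta^{(j)}\|_1\le h$. By Lemma~\ref{lem:select} and (C6), w.h.p.\ this forces $j\in\cA_h$. Proposition~\ref{prop} holds for all nonempty subsets of $\cA_h$ simultaneously, so it applies to $\hA$. If $\hA$ is empty, Steps~2 and~3 apply with $D=\beta^*$, $d=0$ and $\delta_n$ in place of $\cR(\cA)$, and give the sign statements.

For the last assertion, Lemma~\ref{lem:select} alone shows that w.h.p.\ $\hA$ lies in the deterministic set $\{j:\|\Delta^{(j)}\|_2\le2h\}$. This set has bounded size and bounded shifts, and its subsets satisfy $\bar s,s_\Delta\le(L+1)s$. Hence Lemma~\ref{lem:score} and Steps~1--3 apply to it in place of $\cA_h$. The bound $\|\Delta^\cA\|_1\le h$ is not needed, because $\rho\sqrt{s_\Delta}<h$ for large $n$ and so $D=\Delta^\cA$.
\end{proof}

\subsection*{Verification of the examples}

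All statements below hold w.h.p. In these examples $\rho\asymp\nu$, and the entries of $M^\top M-I$ are $O(\rho)$. Consider an instance of Lemma~\ref{lem:main} with $a=0$, $w_i\asymp\rho$, $|g_i|\le w_i/2$, and $\theta^\circ$ supported on the first coordinate with $\theta_1^\circ\ge0$. Then $\|u\|_1=O(\rho)$. The optimality conditions say that $\hat\theta$ is obtained by soft thresholding $\theta^\circ+g-(M^\top M-I)u$ at the levels $w_i$. Therefore
\begin{equation}\label{soft}
\hat\theta_1=\max\{0,\ \theta^\circ_1+g_1-w_1+O(\rho^2)\},\qquad\hat\theta_i=0\quad(i>1).
\end{equation}
For uncorrupted data, the weighted $\ell_1$ bound of Lemma~\ref{lem:main} also gives $\hat h_j=\|\Delta^{(j)}\|_1+O(\omega_j\rho)$. So both sources are selected in Examples~\ref{ex:gamma} and~\ref{ex:shift}.

\medskip\noindent\textbf{Example \ref{ex:gamma}.}
By \eqref{soft}, the pilot is supported on the first coordinate and $0<b_1<1$. Apply \eqref{soft} to \eqref{target} with $\theta^\circ=(\beta^*-b,0)$. It gives $0\le\hat\Delta_1<1-b_1$, and the other entries vanish. Hence $\|\hat\beta\|_\infty<1$.

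\medskip\noindent\textbf{Example \ref{ex:sep}.}
In both screening problems for source~1, $g_1=O_P(n^{-1/2})=o_P(\rho)$. Since $\omega_1\ge2$, \eqref{soft} gives
\[
\hat h_1=1+1/n-2c_0(\omega_1-1)\rho+o_P(\rho)<1 .
\]

\medskip\noindent\textbf{Example \ref{ex:adv}.}
Let $\beta'=(2,n^{-1/3},0,\dots,0)$. Given $X$, couple $\epsilon$ coordinatewise with $\epsilon'\sim N(0,I_n)$ so that $X\beta^*+\epsilon$ and $X\beta'+\epsilon'$ differ in entry $i$ with probability at most $n^{-1/3}|X_{i2}|/2$. This is possible because that number bounds the total variation distance. The two vectors differ in at most $k$ entries, so the adversary can present $Y=X\beta'+\epsilon'$. These are uncorrupted data for $\beta'$, so both sources are selected.

Both $\|X^\top\epsilon\|_\infty$ and $\|X^\top\epsilon'\|_\infty$ equal $(1+o_P(1))\sqrt{2n\log p}$, and both $\|\epsilon\|_\infty$ and $\|\epsilon'\|_\infty$ equal $(1+o_P(1))\sqrt{2\log n}$. The vector $g$ built from $\epsilon'$ thus satisfies $|g_i|\le\frac23w_i$. Apply Lemma~\ref{lem:main} to \eqref{target} with $\theta^\circ=(\beta'-\beta^*,0)$ and $a=X(\beta^*-b)/\sqrt n$. It gives $\hat\beta_2=n^{-1/3}+O(\rho)>t_n$.

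\medskip\noindent\textbf{Example \ref{ex:shift}.}
Let $j$ be the source other than $v$. By \eqref{soft}, $b^0$ is supported on the first coordinate, and $r=X^{(j)}b^0-Y^{(j)}$ has norm $(1+o_P(1))\sqrt n\log p$. Let $z$ be the projection of $\nabla\cL^{(j)}(b^0)=X^{(j)\top}r/n$ onto $\{x:x_1=0,\ X^{(v)}x=0\}$, a space of dimension at least $3n-1$. Given $r$ and source $v$, the vector $z$ is isotropic Gaussian on this space, with variance $\|r\|_2^2/n^2$ in each direction. Hence $\|z\|_2\ge\log p$.

Along $-z$, the objective defining $b^1$ has slope at most $-\frac12\|z\|_2^2+\lambda_1\sqrt p\,\|z\|_2$. This is negative, because $\lambda_1\sqrt p=O(\sqrt{\log p})$.

\medskip\noindent\textbf{Example \ref{ex:many}.}
Lemmas~\ref{lem:design} and~\ref{lem:score} remain valid, apart from \eqref{s2}. Let $\zeta_j$ be the first entry of $X^{(j)\top}\epsilon^{(j)}/n$. By \eqref{soft},
\[
\hat h_j=2c_0\rho+\zeta_j-\zeta_0+O(\rho^2).
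\]
Up to factors $1+O(\rho)$, the variables $\sqrt n\zeta_j$ are independent standard normals. The procedure keeps the half with the smallest $\hat h_j$, so the selected $\sqrt n\zeta_j$ have mean $-\sqrt{2/\pi}+o_P(1)$.

By \eqref{soft} again, $\hA$ equals the set $\cA'$ obtained when all screening fits are restricted to the first covariate. This set depends only on the first columns and the noise. Let $\theta^\circ$ be the least squares fit on the first covariate, pooled over $\cA'$. Then
\[
\theta^\circ_1=2-\big(\sqrt{2/\pi}+o_P(1)\big)n^{-1/2}.
\]
The first entry of $\nabla\cL^{\cA'}(\theta^\circ)$ is zero. Given the first columns and the noise, its other entries are centered Gaussian with variance $O(1/(An))$. Thus \eqref{s2} holds for $\cA'$ with $\theta^\circ$ in place of $\bar\beta$. Also $\|b^0-\theta^\circ\|_1\lesssim\rho$. The induction \eqref{induct} therefore gives $\|b-\theta^\circ\|_1\lesssim\rho/\sqrt A=o(n^{-1/2})$.

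Since $\|b-\beta^*\|_1=o(\rho)$, the point $(0,0)$ satisfies the optimality conditions of \eqref{target} with strict inequalities. Hence $\hat\beta=b$, and the error is at least $\frac12n^{-1/2}$. On the other hand, $\cR(\hA)=\rho/\sqrt A\le(n\log p)^{-1/2}$.

\begin{thebibliography}{99}

\bibitem[Bastani(2021)]{bastani}
Bastani, H. (2021). Predicting with proxies: transfer learning in high dimension. \emph{Management Science} 67, 2964--2984.

\bibitem[Bickel et~al.(2009)]{bickel}
Bickel, P.~J., Ritov, Y. and Tsybakov, A.~B. (2009). Simultaneous analysis of Lasso and Dantzig selector. \emph{Annals of Statistics} 37, 1705--1732.

\bibitem[Boucheron et~al.(2013)]{boucheron}
Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

\bibitem[Cand\`es et~al.(2006)]{candes}
Cand\`es, E.~J., Romberg, J.~K. and Tao, T. (2006). Stable signal recovery from incomplete and inaccurate measurements. \emph{Communications on Pure and Applied Mathematics} 59, 1207--1223.

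\bibitem[Chakraborty and Maity(2026)]{chakraborty}
Chakraborty, A. and Maity, S. (2026). The statistical cost of adaptation in multi-source transfer learning. arXiv:2605.09471.

\bibitem[Dalalyan and Thompson(2019)]{dalalyan}
Dalalyan, A.~S. and Thompson, P. (2019). Outlier-robust estimation of a sparse linear model using $\ell_1$-penalized Huber's $M$-estimator. \emph{Advances in Neural Information Processing Systems} 32. arXiv:1904.06288.

\bibitem[Javanmard and Montanari(2018)]{javanmard}
Javanmard, A. and Montanari, A. (2018). Debiasing the Lasso: optimal sample size for Gaussian designs. \emph{Annals of Statistics} 46, 2593--2622.

\bibitem[Laska et~al.(2009)]{laska}
Laska, J.~N., Davenport, M.~A. and Baraniuk, R.~G. (2009). Exact signal recovery from sparsely corrupted measurements through the pursuit of justice. \emph{Asilomar Conference on Signals, Systems and Computers}.

\bibitem[Li et~al.(2022)]{li}
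Li, S., Cai, T.~T. and Li, H. (2022). Transfer learning for high-dimensional linear regression: prediction, estimation and minimax optimality. \emph{Journal of the Royal Statistical Society, Series B} 84, 149--173.

\bibitem[Loh and Wainwright(2012)]{loh}
Loh, P.-L. and Wainwright, M.~J. (2012). High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. \emph{Annals of Statistics} 40, 1637--1664.

\bibitem[Nguyen and Tran(2013)]{nguyen}
Nguyen, N.~H. and Tran, T.~D. (2013). Robust Lasso with missing and grossly corrupted observations. \emph{IEEE Transactions on Information Theory} 59, 2036--2058.

\bibitem[Pan(2025)]{pan}
Pan, S. (2025). Robust transfer regression with corrupted labels. arXiv:2502.16594.

\bibitem[Tian and Feng(2023)]{tian}
Tian, Y. and Feng, Y. (2023). Transfer learning under high-dimensional generalized linear models. \emph{Journal of the American Statistical Association} 118, 2684--2697.

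\bibitem[Vershynin(2018)]{vershynin}
Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

\bibitem[Wang et~al.(2017)]{wang}
Wang, J., Kolar, M., Srebro, N. and Zhang, T. (2017). Efficient distributed learning with sparsity. \emph{International Conference on Machine Learning}. arXiv:1605.07991.

\end{thebibliography}

\end{document}
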